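\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rmax}{\mathcal{R}_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Second-Order Convergence\\ of Biased Policy Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods optimize a nonconvex objective with estimators that are biased by truncated trajectories or by an inexact critic. Mu and Klabjan showed that these methods nevertheless reach second-order stationary points. Their proof couples the algorithm to a quadratic model and then invokes the saddle-escape theorems of Vlaski and Sayed. We give a direct proof in under two pages, which estimates in two ways how far the iterates travel in a geometrically distributed number of steps. The usual first-order bound makes this distance small on average, while a scalar telescoping identity makes it large whenever the starting point is a saddle. By Markov's inequality, saddles are rarely visited. The argument weakens the bias hypotheses and gives an explicit step-size threshold. It also lowers the iteration bound from $\tilde O(\epsilon^{-6.5})$ to $O(\epsilon^{-5})$ for both vanilla and actor-critic policy gradient.
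\end{abstract}

\section{Introduction}

A reinforcement learning agent seeks a policy with a large expected discounted reward. Policy gradient methods approach this task by stochastic gradient ascent on the parameters of the policy \citep{sutton}. A few lines of calculation show that the gradient is small at most iterates. Such iterates could still be saddle points, and excluding this possibility has taken far more work.

In practice the gradient estimator is also biased, because trajectories are cut off at a finite horizon and the value function may be replaced by a learned critic. \citet[Theorem~3.6]{mu} proved a general second-order guarantee for biased estimators and applied it to vanilla policy gradient and to a double-loop actor-critic method. Their proof runs a second sequence of iterates on the quadratic Taylor model at a saddle and compares the two sequences through three moment recursions. It then imports the gain in objective value along the model, and the conversion of that gain into an iteration bound, from \citet{vlaski}.

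In this paper we deduce their theorem from the first-order calculation and one further lemma. We never need to show that the objective increases after a visit to a saddle. With step size $\mu$, the mean squared distance covered in about $1/\mu$ steps is $O(\mu)$ from a uniformly chosen iterate, but $\Omega(\sqrt\mu)$ from a saddle. Hence the expected fraction of iterates that are saddles is $O(\sqrt\mu)$.

\medskip\noindent\textbf{Related Work}

\textit{Escaping Saddle Points.} Finite-time analyses typically establish a gain in objective value near each saddle. They do so by comparison with a quadratic model \citep{ge,chen,vlaski}, by coupling two runs \citep{fang,jin}, or by contradicting an upper bound on the distance traveled \citep{daneshmand}. The last approach is the closest to ours, and the idea of playing two distance bounds against each other comes from that line of work. Our upper bound is an averaged form of the ``improve or localize'' principle \citep{jin}, and our first-order estimate is that of \citet{ghadimi}. Appendix~\ref{app:related} compares the proofs.

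\textit{Avoidance of Traps.} With decreasing step sizes and suitable noise, stochastic approximation almost surely does not converge to an unstable equilibrium \citep{pemantle,brandiere}. Our telescoping identity is the classical Lyapunov--Perron formula for an unstable coordinate. \citet{brandiere} exploit this formula by showing that a weighted series of noise terms cannot be canceled by the remainders, and \citet{qiu} develop a pathwise Lyapunov--Perron method. Those results are asymptotic. We use a quantitative form of the same idea at a constant step size.

\textit{Policy Gradient and Actor-Critic Algorithms.} Second-order guarantees for unbiased policy gradient appear in \citet{zhang} and \citet{yang}. The biased setting, the algorithms and the assumptions below are those of \citet{mu}. Our bound on the critic adapts the TD(0) analysis of \citet{bhandari}.

\medskip\noindent\textbf{Our Contributions}
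\begin{itemize}
\item We prove the main theorem of \citet{mu} using only Taylor's formula and basic facts about square-integrable martingales. The proof has no auxiliary trajectory, fourth-moment estimate, concentration inequality or division of time into escape phases.
\item The resulting statement is stronger. It needs $O(\mu^{-2})$ iterations in place of $O(\mu^{-3})$ and has no explicit dependence on the dimension. It allows a bias of order $\sqrt\mu$ in $L^2$ in place of order $\mu$ in $L^4$.
\item Both algorithms reach an $\epsilon$-second-order stationary point in $O(\epsilon^{-5})$ iterations, compared with $\tilde O(\epsilon^{-6.5})$. The critic needs $\tilde O(\epsilon^{-3})$ steps per iteration, compared with $\tilde O(\epsilon^{-8})$.
\end{itemize}

Section~2 fixes notation. Section~3 states the general theorem and its consequence for vanilla policy gradient, and Section~4 treats the actor-critic method. The entire proof of the general theorem is in Appendix~\ref{app:main}.

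\section{Problem Formulation}

\subsection{Markov Decision Process}

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$, reward $\mathcal R$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$. A parameter $\theta\in\mathbb R^M$ determines a policy $\pi_\theta$, and the objective to be maximized is
\[
J(\theta)=\E_{\pi_\theta,\rho_0}\Big[\sum_{k\ge0}\gamma^k\mathcal R(s_k,a_k)\Big].
\]
We write $Q^{\pi_\theta}(s,a)$ for the same expectation started from $(s_0,a_0)=(s,a)$.

\subsection{Policy Gradient Algorithm}

Iteration $t$ samples a fresh trajectory $\tau_t$ of length $H$ under $\pi_{\theta_t}$, forms an estimator $\hat G_t$, and sets $\theta_{t+1}=\theta_t+\mu\hat G_t$. For the analysis we let the recursion run forever. Let $\bar G_t$ be the mean of $\hat G_t$ over $\tau_t$, with $\theta_t$ and any critic held fixed. In terms of the gradient $g_t=\nabla J(\theta_t)$, the noise $\xi_{t+1}=\hat G_t-\bar G_t$ and the bias $d_{t+1}=\bar G_t-g_t$, the update is
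\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\mu\,(g_t+\xi_{t+1}+d_{t+1}).
\end{equation}
Let $\F_t$ be generated by everything sampled before iteration $t$. Then $\E[\xi_{t+1}\mid\F_t]=0$. The noise covariance is denoted by $R_\xi(\theta_t)=\E[\xi_{t+1}\xi_{t+1}^\top\mid\F_t]$.

\subsection{Second-Order Stationary Points}

\begin{definition}
Suppose $\nabla^2J$ is $\chi$-Lipschitz. We call $\theta$ an \emph{$\epsilon$-second-order stationary point} when $\norm{\nabla J(\theta)}\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt{\chi\epsilon}$.
\end{definition}

Given $\ell,\omega>0$ and $\delta\in(0,1)$, we use the partition of \citet{vlaski} and \citet{mu} into points with a large gradient, saddles, and target points:
\begin{align*}
\mathcal G&=\{\theta:\norm{\nabla J(\theta)}^2\ge\mu\ell(1+1/\delta)\},\\
\mathcal H&=\{\theta\notin\mathcal G:\lambda_{\max}(\nabla^2J(\theta))\ge\omega\},\\
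\mathcal M&=\{\theta\notin\mathcal G:\lambda_{\max}(\nabla^2J(\theta))<\omega\}.
\end{align*}

\section{Second-Order Convergence of Vanilla Policy Gradient}

We first treat an arbitrary biased estimator. We then specialize to the truncated GPOMDP estimator \citep{baxter},
\begin{equation}\label{eq:vpg}
\hat G_t=\sum_{i=0}^{H-1}\gamma^i\,\mathcal R(s_i,a_i)\sum_{h=0}^{i}\nabla\log\pi_{\theta_t}(a_h|s_h).
\end{equation}

\subsection{Assumptions}

The three assumptions below are Assumptions~3.1, 3.4 and 3.5 of \citet{mu}.

\begin{assumption}\label{ass:policy}
Uniformly in $s,a,\theta$, we have $|\mathcal R(s,a)|\le\Rmax$, $\norm{\nabla\log\pi_\theta(a|s)}\le G$ and $\norm{\nabla^2\log\pi_\theta(a|s)}\le B$, and the map $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $\iota$-Lipschitz.
\end{assumption}

The general theorem uses this assumption only through the bound $\sup J-\inf J\le\Delta:=2\Rmax/(1-\gamma)$ and the following smoothness facts.

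\begin{lemma}[{\citealp[Lemmas 3.2 and 5.4]{zhang}}]
Under Assumption~\ref{ass:policy}, $\nabla J$ is $L$-Lipschitz with $L=\frac{\Rmax B}{(1-\gamma)^2}+\frac{(1+\gamma)\Rmax G^2}{(1-\gamma)^3}$, and $\nabla^2J$ is $\chi$-Lipschitz for a constant $\chi>0$ depending only on $\Rmax,G,B,\iota,\gamma$.
\end{lemma}

\begin{assumption}\label{ass:cov}
There are $\beta_R>0$ and $\nu\in(0,4]$ with $\norm{R_\xi(\theta)-R_\xi(\theta')}\le\beta_R\norm{\theta-\theta'}^\nu$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}\label{ass:cnc}
There is $\sigma_l>0$ such that $v^\top R_\xi(\theta)v\ge\sigma_l^2$ whenever $\theta\in\mathcal H$ and $v$ is a unit vector in the span of the eigenvectors of $\nabla^2J(\theta)$ with positive eigenvalues.
\end{assumption}

We set $r=(\sigma_l^2/(2\beta_R))^{1/\nu}$, so that $R_\xi$ changes by at most $\sigma_l^2/2$ over a distance $r$.

\subsection{Main Result}

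\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:policy}, \ref{ass:cov} and \ref{ass:cnc} hold. Suppose that $\norm{\hat G_t}\le\sigma$ and $\E[\norm{d_{t+1}}^2\mid\F_t]\le b^2$ for all $t$, that $\ell\ge\frac{15}{16}L\sigma^2$, and that
\begin{align}
\mu&\le\mu_0:=\min\Big\{\frac{\sigma_l^2}{16L\sigma^2},\ \frac{\chi^2r^4}{L\sigma_l^2},\ \Big(\frac{\delta\sigma_l}{2000\,\chi L\sigma^2}\Big)^2\omega^5\Big\},\label{eq:step}\\
b&\le\frac{\sqrt\mu}{32}\min\{\sigma\sqrt L,\ \sigma_l\sqrt\omega\}.\label{eq:bias}
\end{align}
Let $T\ge20\Delta/(\mu^2L\sigma^2)$ be an integer, and let $U$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Then $\Prob(\theta_U\in\mathcal M)\ge1-\delta$.
\end{theorem}

\noindent\textit{Proof.} Appendix~\ref{app:main}.
\medskip

The theorem of Mu and Klabjan is a special case.

\begin{corollary}[{\citealp[Theorem~3.6]{mu}}]\label{cor:mk}
Let Assumptions~\ref{ass:policy}, \ref{ass:cov} and \ref{ass:cnc} hold. Suppose that $\norm{\hat G_t}\le\sigma$ and $\E[\norm{d_{t+1}}^4\mid\F_t]\le D^4\mu^4$ for all $t$, and let $\ell=L\sigma^2\pm D^2\mu$ with either sign. For every sufficiently small $\mu$ there is a deterministic time $t$ with $\Prob(\theta_t\in\mathcal M)\ge1-\delta$ and
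\[
t\le T_\star:=\frac{4\Rmax\,\mathcal T}{\mu^2(1-\gamma)(L\sigma^2+D^2\mu)\,\delta},
\qquad
\mathcal T=\frac{\log(2M\sigma^2/\sigma_l^2+1)}{\log(1+2\mu\omega)}.
\]
\end{corollary}

\begin{proof}
It suffices that
\[
\mu\le\min\Big\{\mu_0,\ \frac{\min\{L\sigma^2,\omega\sigma_l^2\}}{(32D)^2},\ \frac{\log(2M\sigma^2/\sigma_l^2+1)}{22\,\omega}\Big\}.
\]
Jensen's inequality allows $b=D\mu$. The second entry of the minimum gives \eqref{eq:bias} and $D^2\mu\le L\sigma^2/1024$, so $\ell$ is admissible. The third gives $\mathcal T\ge11$, so $T_\star\ge20\Delta/(\mu^2L\sigma^2)$. By Theorem~\ref{thm:main} with $T=\lceil T_\star\rceil$, the average of $\Prob(\theta_t\in\mathcal M)$ over $t<T$ is at least $1-\delta$. Some term is at least as large as the average.
\end{proof}

We allow both signs in $\ell$ because \citet{mu} use the minus sign in their statement and the plus sign in their proof. Their additional hypothesis on $\E[\norm{d_{t+1}}^2\norm{\xi_{t+1}}^2\mid\F_t]$ is not needed.

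The requirement that $\mu$ be small is implicit in their theorem. Its proof discards $o(\mu)$ terms and applies Theorem~3 of \citet{vlaski}, which is stated for sufficiently small step sizes. The requirement cannot be dropped. For $\mu\le1/2$, take two absorbing states $\pm1$ with $\rho_0$ uniform, actions $a\in\{0,1\}$ with reward $a$, and
\[
\pi_\theta(1|s)=\tfrac12-\mu^3\cos(2\pi\theta/\mu),\qquad \hat G_t=J'(\theta_t)+s_0 .
\]
There is no bias, and the three assumptions and the bound on $\hat G_t$ hold with constants independent of $\mu$. Starting from $0$, the iterates remain in $\mu\mathbb Z$, where $J'=0$ and $J''>\mu$. They therefore never enter $\mathcal M$ if $\omega\le\mu$.

To obtain $\epsilon$-second-order stationary points we choose
\begin{equation}\label{eq:choice}
\omega=\sqrt{\chi\epsilon},\qquad \ell=L\sigma^2,\qquad
\mu=\min\Big\{\mu_0,\frac{\epsilon^2\delta}{2L\sigma^2}\Big\},\qquad
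T=\Big\lceil\frac{20\Delta}{\mu^2L\sigma^2}\Big\rceil .
\end{equation}
Asymptotic notation in $\epsilon$ refers to $\epsilon\to0$, with $\delta$ and the constants in the assumptions held fixed.

\begin{theorem}\label{thm:vpg}
Let Assumptions~\ref{ass:policy}, \ref{ass:cov} and \ref{ass:cnc} hold for the estimator \eqref{eq:vpg}, and use \eqref{eq:choice} with $\sigma=G\Rmax/(1-\gamma)^2$. Then $T=O(\epsilon^{-5})$. If $H$ exceeds a threshold of order $\log(1/\epsilon)$, then $\theta_U$ is an $\epsilon$-second-order stationary point with probability at least $1-\delta$.
\end{theorem}

\noindent\textit{Proof.} Appendix~\ref{app:vpg}.
\medskip

Our step size has order $\epsilon^{5/2}$. For small $\epsilon$ it lies in the range $\mu<\epsilon^2\delta/(L\sigma^2+D^2)$ of \citet[Theorems~3.7 and 4.11]{mu}. We make no claim for step sizes of order $\epsilon^2$, at the top of that range.

\section{Second-Order Convergence of Actor-Critic Policy Gradient}

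The actor-critic method approximates $Q^{\pi_\theta}$ by $\phi^\top w$, where $\phi(s,a)$ is a feature vector. At iteration $t$ it samples state-action pairs $z_0,z_1,\dots$ along a path of $\pi_{\theta_t}$, independently of $\tau_t$. From a fixed $w_0\in\Theta$ it runs projected TD(0):
\[
w_{k+1}=\mathrm{Proj}_\Theta(w_k+\alpha_kh_k),\qquad
h_k=\big(\mathcal R(z_k)+\gamma\phi(z_{k+1})^\top w_k-\phi(z_k)^\top w_k\big)\phi(z_k).
\]
With $\bar w_K=\frac1K\sum_{k<K}w_k$, the estimator is
\begin{equation}\label{eq:ac}
\hat G_t=\sum_{i=0}^{H-1}\gamma^i\,\phi(s_i,a_i)^\top\bar w_K\;\nabla\log\pi_{\theta_t}(a_i|s_i).
\end{equation}

\subsection{Assumptions}

We collect the properties of the critic that are used in \citet[Section~4]{mu}.

\begin{assumption}\label{ass:critic}
The set $\mathcal S\times\mathcal A$ is finite and $\norm{\phi}\le1$. The set $\Theta$ is closed and convex, and $\norm{w}\le R$ on $\Theta$. There are $m,\varsigma>0$ and $q\in(0,1)$ such that for every $\theta$:
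\begin{enumerate}
\item $Q^{\pi_\theta}=\phi^\top w^*$ for some $w^*\in\Theta$;
\item from any initial pair and for all $k\ge0$, the law of $z_k$ is within $mq^k$ of a stationary law $\eta_\theta$ in total variation;
\item $A_\theta+A_\theta^\top\succeq\varsigma I$, where $A_\theta=\E_{z_0\sim\eta_\theta}[\phi(z_0)(\phi(z_0)-\gamma\phi(z_1))^\top]$.
\end{enumerate}
\end{assumption}

\subsection{Main Result}

Theorem~\ref{thm:main} involves only the second moment of the bias, so a mean-square bound on the critic is enough.

\begin{lemma}\label{lem:td}
Under Assumptions~\ref{ass:policy} and \ref{ass:critic}, TD(0) with $\alpha_k=1/(\varsigma(k+1))$ satisfies $\E\norm{\bar w_K-w^*}^2=O(\log K/K)$, uniformly in $\theta$ and in the law of $z_0$.
\end{lemma}

\begin{theorem}\label{thm:ac}
Let Assumptions~\ref{ass:policy}, \ref{ass:cov}, \ref{ass:cnc} and \ref{ass:critic} hold for the estimator \eqref{eq:ac} with these $\alpha_k$, and use \eqref{eq:choice} with $\sigma=GR/(1-\gamma)$. Then $T=O(\epsilon^{-5})$. If $H$ and $K$ exceed thresholds of order $\log(1/\epsilon)$ and $\epsilon^{-3}\log(1/\epsilon)$ respectively, then $\theta_U$ is an $\epsilon$-second-order stationary point with probability at least $1-\delta$.
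\end{theorem}

\noindent\textit{Proof.} Both statements are proved in Appendix~\ref{app:ac}.

\section{Conclusion}

Second-order convergence of biased policy gradient follows from two estimates of one quantity: the iterates move little on average, and they move much farther from a saddle. A natural question is whether an equally short argument can replace $\omega^5$ by $\omega^4$ in \eqref{eq:step}. That would give the first-order rate $O(\epsilon^{-4})$.

\section*{Impact Statement}

This work simplifies the analysis of existing algorithms. It introduces no new method or application.

\begin{thebibliography}{99}

\bibitem[Baxter and Bartlett(2001)]{baxter}
J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research}, 15, 2001.

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{COLT}, 2018.

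\bibitem[Brandi\`ere and Duflo(1996)]{brandiere}
O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 32(3):395--427, 1996.

\bibitem[Chen et~al.(2020)]{chen}
X.~Chen, S.~S. Du, and X.~T. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1904.13016.

\bibitem[Daneshmand et~al.(2018)]{daneshmand}
H.~Daneshmand, J.~Kohler, A.~Lucchi, and T.~Hofmann. Escaping saddles with stochastic gradients. In \emph{ICML}, 2018. arXiv:1803.05999.

\bibitem[Fang et~al.(2019)]{fang}
C.~Fang, Z.~Lin, and T.~Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. In \emph{COLT}, 2019. arXiv:1902.00247.

\bibitem[Ge et~al.(2015)]{ge}
R.~Ge, F.~Huang, C.~Jin, and Y.~Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.

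\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Jin et~al.(2021)]{jin}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{Journal of the ACM}, 68(2), 2021. arXiv:1902.04811.

\bibitem[Mu and Klabjan(2024)]{mu}
S.~Mu and D.~Klabjan. On the second-order convergence of biased policy gradient algorithms. In \emph{ICML}, 2024. arXiv:2311.02546.

\bibitem[Pemantle(1990)]{pemantle}
R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18(2), 1990.

\bibitem[Qiu et~al.(2026)]{qiu}
J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.

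\bibitem[Sutton et~al.(2000)]{sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem[Vlaski and Sayed(2022)]{vlaski}
S.~Vlaski and A.~H. Sayed. Second-order guarantees of stochastic gradient descent in nonconvex optimization. \emph{IEEE Transactions on Automatic Control}, 67(12), 2022. Results are numbered as in arXiv:1908.07023.

\bibitem[Yang et~al.(2021)]{yang}
L.~Yang, Q.~Zheng, and G.~Pan. Sample complexity of policy gradient finding second-order stationary points. In \emph{AAAI}, 2021. arXiv:2012.01491.

\bibitem[Zhang et~al.(2020)]{zhang}
K.~Zhang, A.~Koppel, H.~Zhu, and T.~Ba\c{s}ar. Global convergence of policy gradient methods to (almost) locally optimal policies. \emph{SIAM Journal on Control and Optimization}, 58(6), 2020. arXiv:1906.08383.

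\end{thebibliography}

\appendix

\section{Additional Discussion of Related Work}\label{app:related}

The model-based proofs of \citet{ge}, \citet{chen}, \citet{vlaski} and \citet{mu} propagate an approximation error forward through unstable dynamics. They then compute the expected objective along the model and add up the gains over phases of different lengths. In \citet{mu}, the first of these steps produces constants that are exponential in $L/\omega$. We weight the recursion by the inverse of its growth factor, so the errors form a convergent series and none of the three steps is needed.

\citet{daneshmand} avoid a second trajectory, but they periodically enlarge the step size so that a single noise term dominates the later errors. The same device is used by \citet{zhang}. The proof of \citet{jin} relies on injected isotropic noise, two coupled runs and concentration inequalities. These arguments analyze modified algorithms and do not cover the recursion \eqref{eq:update} under Assumption~\ref{ass:cnc}.

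Faster rates are available for unbiased estimators under other hypotheses. With Lipschitz stochastic gradients, \citet{jin} obtain $\tilde O(\epsilon^{-4})$ using injected noise, and \citet{fang} obtain $\tilde O(\epsilon^{-3.5})$ using dispersive noise and averaging. \citet{yang} state $\tilde O(\epsilon^{-4.5})$ under an additional local strong concavity assumption. We do not improve on those rates.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Key Lemmas and Proof Sketch}

The hypotheses of Theorem~\ref{thm:main} are in force throughout. Since $\xi_{t+1}$ is obtained by centering a vector of norm at most $\sigma$, we have $\norm{\xi_{t+1}}\le2\sigma$ and $\E[\norm{\xi_{t+1}}^2\mid\F_t]\le\sigma^2$. The first lemma is the standard first-order bound, and it controls $\mathcal G$.

\begin{lemma}\label{lem:grad}
For every $k\ge0$, $\E\norm{g_{U+k}}^2\le\frac34\mu L\sigma^2$.
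\end{lemma}

The other two lemmas control $\mathcal H$, so for them we assume that $\mathcal H$ is visited with positive probability. This forces $\omega\le L$ and $\sigma_l\le\sigma$, and then \eqref{eq:step} gives $\mu\omega\le\mu L\le1$. Let $N$ be independent of $U$ and of the run, with $\Prob(N\ge n)=(1+\mu\omega)^{-n}$ for $n=0,1,\dots$. Define
\[
X_t=\max_{0\le j\le N}\norm{\theta_{t+j}-\theta_t}^2 .
\]

\begin{lemma}\label{lem:upper}
$\E X_U\le14\mu L\sigma^2/\omega^2$.
\end{lemma}

\begin{lemma}\label{lem:lower}
On the event $\{\theta_t\in\mathcal H\}$, we have $\E[X_t\mid\F_t]\ge\sigma_l\sqrt{\mu\omega}/(24\chi)$.
\end{lemma}

The idea behind Lemma~\ref{lem:lower} is as follows. The linearized recursion at a saddle amplifies noise exponentially, whereas the true iterates have bounded steps. The Taylor remainders must therefore cancel the noise, and they can do so only if the iterates move far enough.

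\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:grad} and Markov's inequality give
\[
\Prob(\theta_U\in\mathcal G)\le\frac{\frac34\mu L\sigma^2}{\mu\ell(1+1/\delta)}\le\frac{4\delta}5 .
\]
If $\mathcal H$ is almost surely never visited, we are done. Otherwise, taking expectations in Lemma~\ref{lem:lower} and averaging over $t<T$ gives $\E X_U\ge\Prob(\theta_U\in\mathcal H)\,\sigma_l\sqrt{\mu\omega}/(24\chi)$. By Lemma~\ref{lem:upper} and \eqref{eq:step},
\[
\Prob(\theta_U\in\mathcal H)\le\frac{336\,\chi L\sigma^2\sqrt\mu}{\sigma_l\,\omega^{5/2}}\le\frac\delta5 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grad}}

\begin{proof}
By smoothness, $J(\theta_{t+1})-J(\theta_t)\ge\mu g_t^\top\hat G_t-\frac12\mu^2L\sigma^2$. The noise is centered and $g^\top d\ge-\frac14\norm{g}^2-\norm{d}^2$, so $\E[g_t^\top\hat G_t]\ge\frac34\E\norm{g_t}^2-b^2$. Sum over $k\le t<k+T$ and divide by $\mu T$ to get
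\[
\tfrac34\E\norm{g_{U+k}}^2\le\frac{\Delta}{\mu T}+b^2+\tfrac12\mu L\sigma^2
\le\big(\tfrac1{20}+\tfrac1{1024}+\tfrac12\big)\mu L\sigma^2\le\tfrac9{16}\mu L\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Lemma~\ref{lem:grad}, \eqref{eq:bias} and the triangle inequality in $L^2$ give $\E\norm{g_{U+k}+d_{U+k+1}}^2\le\mu L\sigma^2$. Sum \eqref{eq:update}, and apply Cauchy--Schwarz to the drift and Doob's $L^2$ inequality (given $U$) to the noise. For each fixed $n$,
\begin{align*}
\E\max_{j\le n}\norm{\theta_{U+j}-\theta_U}^2
&\le2\mu^2n\sum_{k<n}\E\norm{g_{U+k}+d_{U+k+1}}^2+2\mu^2\,\E\max_{j\le n}\Big\lVert\sum_{k<j}\xi_{U+k+1}\Big\rVert^2\\
&\le2\mu^3L\sigma^2n^2+8\mu^2\sigma^2n .
\end{align*}
Since $\E N=1/(\mu\omega)$ and $\E N^2=(2+\mu\omega)/(\mu\omega)^2\le3/(\mu\omega)^2$, we obtain $\E X_U\le6\mu L\sigma^2/\omega^2+8\mu\sigma^2/\omega$. The claim follows from $\omega\le L$.
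\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Condition on $\F_t$ and relabel time so that $t=0$. Let $\lambda\in[\omega,L]$ be the top eigenvalue of $\nabla^2J(\theta_0)$, with unit eigenvector $v$. Put
\[
p=\frac1{1+\mu\lambda},\qquad x_n=\theta_n-\theta_0,\qquad
Z_n=\sum_{k<n}p^k\,v^\top\xi_{k+1},\qquad S=\sum_{n\ge0}p^n\,\E\norm{x_n}^2 .
\]
Also put $c=\sigma_l/(2\sqrt{\mu\lambda})$. The first two entries of \eqref{eq:step} give $c\ge2\sigma$ and $c\chi\ge\sigma_l^2/(2r^2)$.

\medskip\noindent\textit{Step 1: Telescope.} By \eqref{eq:update} and Taylor's formula for $\nabla J$ at $\theta_0$,
\[
v^\top x_{n+1}-p^{-1}v^\top x_n=\mu\,(v^\top g_0+v^\top\xi_{n+1}+e_n),
\qquad |e_n|\le\tfrac\chi2\norm{x_n}^2+\norm{d_{n+1}} .
\]
Multiply by $p^n$ and sum over $n\ge0$. The left side telescopes to zero, because $x_0=0$ and $\norm{x_n}\le n\mu\sigma$. Hence
\begin{equation}\label{eq:identity}
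Z_\infty+\sum_{n\ge0}p^ne_n=-\frac{v^\top g_0}{1-p},
\end{equation}
where both series converge absolutely, almost surely and in $L^1$. The right side is a constant.

\medskip\noindent\textit{Step 2: Test against the stopped noise.} We stop $Z$ as in the proof of Kolmogorov's converse maximal inequality. Let $\kappa=\inf\{n:|Z_n|\ge c\}$, possibly infinite, and let $Y=Z_\kappa$. Then $|Y|\le c+2\sigma\le2c$. Martingale increments are centered and orthogonal, and $\{n<\kappa\}\in\F_n$, so
\begin{equation}\label{eq:orth}
\E Y=0,\qquad \E[YZ_\infty]=\E Y^2=\E\sum_{n<\kappa}p^{2n}\,v^\top R_\xi(\theta_n)v .
\end{equation}
Multiplying \eqref{eq:identity} by $Y$ and taking expectations removes the constant and leaves
\begin{equation}\label{eq:up}
\E Y^2\le2c\sum_{n\ge0}p^n\,\E|e_n|\le c\chi S+\frac{2cb}{1-p}.
\end{equation}

\medskip\noindent\textit{Step 3: Bound $\E Y^2$ from below.} We have
\[
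v^\top R_\xi(\theta_n)v\ge\sigma_l^2/2-c\chi\norm{x_n}^2 .
\]
For $\norm{x_n}\le r$ this follows from Assumptions~\ref{ass:cov} and \ref{ass:cnc}, and for $\norm{x_n}>r$ the right side is negative. Moreover, $1-p^2\le2\mu\lambda$ gives $\frac12\sigma_l^2\sum_np^{2n}\ge c^2$. Restricting the nonnegative sum in \eqref{eq:orth} to the event $\{\kappa=\infty\}$ therefore yields $\E Y^2\ge c^2\,\Prob(\kappa=\infty)-c\chi S$. The definition of $\kappa$ yields $\E Y^2\ge c^2\,\Prob(\kappa<\infty)$. Adding the two bounds,
\begin{equation}\label{eq:low}
2\,\E Y^2\ge c^2-c\chi S .
\end{equation}

\medskip\noindent\textit{Step 4: Conclude.} From \eqref{eq:up} and \eqref{eq:low}, together with $1-p\ge\mu\lambda/2$ and \eqref{eq:bias},
\[
3\chi(1-p)S\ge(1-p)c-4b\ge\tfrac14\sigma_l\sqrt{\mu\lambda}-\tfrac18\sigma_l\sqrt{\mu\omega}\ge\tfrac18\sigma_l\sqrt{\mu\omega}.
\]
Finally, $(1-p)S=\E\norm{x_{N'}}^2$ for an independent $N'$ with $\Prob(N'\ge n)=p^n$. Since $\lambda\ge\omega$, $N'$ is stochastically smaller than $N$. Hence $(1-p)S\le\E\max_{j\le N'}\norm{x_j}^2\le\E X_0$.
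\end{proof}

\section{Noise and Bias Bounds for Vanilla Policy Gradient}\label{app:vpg}

With the choices \eqref{eq:choice} we have $\mu\ell(1+1/\delta)\le\epsilon^2$, so every point of $\mathcal M$ is $\epsilon$-second-order stationary. Also $\mu=\Theta(\epsilon^{5/2})$ and $T=\Theta(\epsilon^{-5})$, and the right side of \eqref{eq:bias} is $\Theta(\epsilon^{3/2})$. For each estimator it remains to check that $\norm{\hat G_t}\le\sigma$ and that the bias is below this level.

\begin{proof}[Proof of Theorem~\ref{thm:vpg}]
The $i$th term of \eqref{eq:vpg} has norm at most $(i+1)\gamma^iG\Rmax$, and these bounds sum to $\sigma$. The policy gradient theorem \citep{sutton,baxter} says that the series \eqref{eq:vpg} with $H=\infty$ has mean $g_t$. Hence
\[
\norm{d_{t+1}}\le G\Rmax\sum_{i\ge H}(i+1)\gamma^i\le\sigma(H+1)\gamma^H .
\]
Thus \eqref{eq:bias} holds once $H$ exceeds a suitable multiple of $\log(1/\epsilon)$, and Theorem~\ref{thm:main} applies.
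\end{proof}

\section{Noise and Bias Bounds for Actor-Critic Policy Gradient}\label{app:ac}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
The $i$th term of \eqref{eq:ac} has norm at most $\gamma^iGR$, so $\norm{\hat G_t}\le\sigma$. By the policy gradient theorem and Assumption~\ref{ass:critic}, the series \eqref{eq:ac} with $H=\infty$ and with $w^*$ in place of $\bar w_K$ has mean $g_t$. Hence
\[
\norm{d_{t+1}}\le\sigma\gamma^H+\frac G{1-\gamma}\norm{\bar w_K-w^*}.
\]
By Lemma~\ref{lem:td} we may take $b=\sigma\gamma^H+O(\sqrt{\log K/K})$. This satisfies \eqref{eq:bias} for $H$ and $K$ as stated, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:td}]
Let $y_k=w_k-w^*$, which is a function of $z_0,\dots,z_k$. Let $A(z)=\E[\phi(z_0)(\phi(z_0)-\gamma\phi(z_1))^\top\mid z_0=z]$, so that $\norm{A(z)}\le2$. The Bellman equation for $\phi^\top w^*$ gives $\E[h_k\mid z_0,\dots,z_k]=-A(z_k)y_k$. Projection is nonexpansive and $\norm{h_k}\le F:=\Rmax+2R$, so
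\begin{equation}\label{eq:td}
\E\norm{y_{k+1}}^2\le(1-\alpha_k\varsigma)\,\E\norm{y_k}^2+2\alpha_k\zeta_k+\alpha_k^2F^2,
\end{equation}
where $\zeta_k=\E[y_k^\top W_ky_k]$ and $W_k=A_\theta-A(z_k)$. With $y_{-1}=0$, write
\[
\zeta_k=\sum_{j=0}^k\E\big[y_j^\top W_ky_j-y_{j-1}^\top W_ky_{j-1}\big].
\]
In the $j$th term we may replace $W_k$ by its conditional mean given $z_0,\dots,z_j$, which has norm at most $4mq^{k-j}$. Since $\norm{y_j}\le2R$ and $\norm{y_j-y_{j-1}}=O(1/(j+1))$, that term is $O(q^{k-j}/(j+1))$. Therefore $\sum_{k<n}|\zeta_k|=O(\log(n+1))$.

Multiply \eqref{eq:td} by $k+1$ and sum over $k<n$. Because $(k+1)(1-\alpha_k\varsigma)=k$, the sum telescopes to $n\,\E\norm{y_n}^2=O(\log(n+1))$. The triangle inequality in $L^2$ now gives
\[
\big(\E\norm{\bar w_K-w^*}^2\big)^{1/2}\le\frac1K\sum_{n<K}\big(\E\norm{y_n}^2\big)^{1/2}=O\big(\sqrt{\log K/K}\big).\qedhere
\]
\end{proof}

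\end{document}
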